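\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rm}{\mathbb{R}^m}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{The Worst-Case Rate Penalty of Universal\\ Rate-Distortion-Perception Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In perceptual lossy compression, Zhang et al.\ \cite{zhang} call a representation universal if a whole collection of distortion and perception constraints can be met from it by changing only the decoder. Under MSE and squared Wasserstein-2 losses, they prove that universality costs no extra rate for a scalar Gaussian source. We determine the worst-case cost per dimension over all sources. For every finite-variance source on $\Rm$ and every collection of constraints, the extra rate is at most $c_\star m$, where $c_\star\approx0.0704$ bit is the maximum of an explicit function of one variable. The constant is optimal: a source made of random clusters requires $c_\star m-O(\log m)$. We further show that universality at most doubles the rate, and that this factor is also optimal. Finally, among sources with a density, only isotropic Gaussians have zero penalty across the tradeoff, even at a single positive rate.
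\end{abstract}

\section{Introduction}

A compressed image may be decoded by users who want different things from it. One needs the reconstruction closest to the original, while another prefers one that looks natural. Blau \& Michaeli \cite{blau} formalized the second requirement as a bound $P$ on a divergence between the laws of the source and the reconstruction. Together with a bound $D$ on the distortion, this leads to the rate-distortion-perception function $R(D,P)$.

The function $R(D,P)$ assumes that the encoder is tailored to one pair $(D,P)$. Zhang et al.\ \cite{zhang} asked what is lost when a single encoder must serve a set $\Theta$ of pairs. They measured the loss by the \emph{rate penalty} $A(\Theta)$, the rate needed beyond that of the hardest pair in $\Theta$, and proved that $A(\Theta)=0$ for a scalar Gaussian source. For other sources their guarantee is of a different kind: the rate is kept fixed, and the distortion targets may be missed by a factor of up to two. It has since been shown that the penalty can be positive, even for Gaussian vectors \cite{qian,qu}. If every constraint has to be met exactly, how large can the penalty be?

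We answer this question under the losses used in \cite{zhang}. For any source in $m$ dimensions, $0.0704\,m$ extra bits suffice to serve all constraints at once, and the rate never needs to be more than doubled (Theorem~\ref{thm:upper}). Both bounds are sharp in high dimension (Theorem~\ref{thm:lower}), so the worst-case penalty per dimension is identified exactly. We also prove a converse to the Gaussian theorem: if a source has a density and its tradeoff at some positive rate incurs no penalty, then it is an isotropic Gaussian (Theorem~\ref{thm:rigid}). All proofs are in the appendix.

\section{Related Works}

For a fixed representation, the optimal distortion-perception tradeoff under MSE was characterized in \cite[Theorem 4]{zhang} and by Freirich et al.\ \cite{freirich}, who found a closed form for the Wasserstein-2 distance. Without common randomness, an encoder that minimizes MSE is optimal at every perception level \cite{yan21,yan22,qu}. We work in the setting of \cite{zhang,theis}, where common randomness is available and different perception levels can favour different encoders.

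In this setting, Qian et al.\ \cite{qian} and Qu et al.\ \cite{qu} showed that exact universality fails for general Gaussian vectors. Wang et al.\ \cite{wang} quantified the failure in terms of distortion. For Gaussian vectors and any amount of common randomness, the optimal distortion is at least about $0.7517$ times that of the reverse water-filling representation. These results concern Gaussian sources and do not bound $A(\Theta)$.

Source-independent bounds on rate loss have a long history. Lastras \& Berger \cite{lastras} bounded the loss in successive refinement by half a bit, and \cite{zhang} adapts their argument to two-stage perceptual coding. Harbuzova et al.\ \cite{harbuzova} bound the price of universality with respect to the distortion metric in vector quantization.

Our upper bound uses a recent inequality of Zou et al.\ \cite{zou}: for a given covariance, the Gaussian law is the hardest to correlate with a copy of itself. They use it to compare the tradeoff of a source with that of a Gaussian, and in doing so they also compare tradeoff curves through their two endpoints. We know of no stated bound on $A(\Theta)$ for general sources, but two follow quickly from earlier work. The factor of two in \cite{blau,zhang}, combined with a Gaussian refinement, gives $0.5$ bit per dimension. A conditional application of \cite{zou} gives $\frac12\log_2\frac43\approx0.2075$ bit per dimension (see Section~\ref{sec:discussion}). The optimal constant is about a third of the latter. Our lower bound uses a random point set of prescribed density, as in coding without power constraints \cite{poltyrev}, into which we plant clusters.

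\section{The Rate Penalty of Universal Representations}

Throughout, $X\sim p_X$ is a random vector in $\Rm$ with $\E\norm{X}^2<\infty$. Logarithms are natural, and rates are in nats unless bits are specified. For $D\in[0,\infty)$ and $P\in[0,\infty]$, let
\[
R(D,P)=\inf\bigl\{I(X;\hat X):\ \E\norm{X-\hat X}^2\le D,\ \ W_2^2(p_X,p_{\hat X})\le P\bigr\},
\]
and write $\Omega(R)=\{(D,P):R(D,P)\le R\}$. A \emph{representation} is a random variable $Z$ jointly distributed with $X$. It \emph{serves} $(D,P)$ if some $\hat X$ with $X\leftrightarrow Z\leftrightarrow\hat X$ satisfies the two constraints above.

\begin{definition}[Rate penalty \cite{zhang}]
Let $\Theta$ be a non-empty set of pairs such that $\bar R(\Theta)=\sup_{(D,P)\in\Theta}R(D,P)$ is finite. Set
\[
R(\Theta)=\inf\{I(X;Z): Z\text{ serves every pair in }\Theta\},\qquad A(\Theta)=R(\Theta)-\bar R(\Theta).
\]
\end{definition}

All sets $\Theta$ below are of this kind. Data processing gives $A(\Theta)\ge0$. By \cite[Theorems 2 and 5]{zhang}, $R(\Theta)$ is the optimal asymptotic rate of a fixed encoder, and it is achievable in one shot up to a logarithmic overhead. Bounds on $A(\Theta)$ are therefore bounds on actual coding rates.

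\subsection{General Sources}

For a representation $Z$, let $\tilde X=\E[X|Z]$ and
\[
u(Z)=\E\norm{X-\tilde X}^2,\qquad v(Z)=u(Z)+W_2^2(p_X,p_{\tilde X}).
\]
These are the least distortions attainable from $Z$ at $P=\infty$ and at $P=0$, and $u(Z)\le v(Z)\le2u(Z)$. They determine the whole tradeoff. By \cite[Theorems 1 and 3]{freirich} (see also \cite[Theorem 4]{zhang}), $Z$ serves $(D,P)$ if and only if
\begin{equation}\label{eq:curve}
D\ge\Phi_P(u(Z),v(Z)),\qquad\text{where}\quad\Phi_P(u,v)=u+\bigl(\sqrt{v-u}-\sqrt P\bigr)_+^2 .
\end{equation}
When the encoder may vary, the two ends of the tradeoff at rate $R$ are
\[
D_\infty(R)=\inf_{I(X;Z)\le R}u(Z),\qquad D_0(R)=\inf_{I(X;Z)\le R}v(Z).
\]
They satisfy $D_\infty\le D_0\le2D_\infty$. A universal encoder only has to reach these two ends.

\begin{proposition}\label{prop:ends}
For $0\le R<\infty$, both infima are attained. A representation $Z$ serves all of $\Omega(R)$ if and only if $u(Z)\le D_\infty(R)$ and $v(Z)\le D_0(R)$.
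\end{proposition}

To state the main result, let $\ell(\rho)=\log\frac1{1-\rho^2}$ and
\begin{equation}\label{eq:cstar}
g(\rho)=\frac{1-2\rho}{2(1-\rho)^2}\,\ell(\rho),\qquad c_\star=\max_{0\le\rho\le1/2}g(\rho).
\end{equation}
The maximizer is $\rho_\star\approx0.3873$, and $c_\star\approx0.04879$ nat $\approx0.07039$ bit.

\begin{theorem}[Universality for general sources]\label{thm:upper}
For every source $X$ on $\Rm$ and every $\Theta$,
\[
A(\Theta)\le\min\{c_\star m,\ \bar R(\Theta)\}.
\]
Moreover, if $R=\bar R(\Theta)$ and $D_\infty(R)>0$, then $A(\Theta)\le m\,g(\rho)$ with $\rho=1-\frac{D_0(R)}{2D_\infty(R)}$.
\end{theorem}

The encoder switches at random between two modes. In the first, it sends the MSE-optimal description and then refines it, by coupling $X$ with a second sample from the posterior, until the distortion at $P=0$ is at most $D_0$. This costs extra rate, but it also pushes the MMSE below $D_\infty$. In the second mode, it sends the description that is optimal at $P=0$. This costs no extra rate, but its MMSE may be as large as $D_0$. The modes are mixed so that their MMSE guarantees average to $D_\infty$.

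Since $g(0)=g(1/2)=0$, the bound vanishes when perfect perception is free and also when it doubles the distortion. It is largest when $D_0/D_\infty\approx1.225$.

\subsection{Worst-Case Sources}

The two-mode encoder is simple, and a better design might be expected to lower the constant. The next theorem rules this out.

\begin{theorem}[Optimality of the constants]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] For every sufficiently large $m$, there is a source, uniform on a finite subset of $\Rm$, for which $\Theta=\{(m,\infty),\,(2(1-\rho_\star)m,\,0)\}$ has
\[
A(\Theta)\ge c_\star m-O(\log m).
\]
\item[(b)] For every $R>0$ and $\epsilon>0$, there are a Gaussian vector source and a two-element set $\Theta$ with $\bar R(\Theta)\le R$ and $A(\Theta)\ge R-\epsilon$.
\end{enumerate}
\end{theorem}

Let $A_m$ be the supremum of $A(\Theta)$ over all sources on $\Rm$ and all $\Theta$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
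\[
c_\star m-O(\log m)\le A_m\le c_\star m,\qquad\text{so that}\qquad\sup_m\frac{A_m}m=\lim_{m\to\infty}\frac{A_m}m=c_\star .
\]

The source in (a) consists of spherical clusters scattered in a large cube. An encoder concerned only with MSE names the cluster and reconstructs at its centre, which is far from every typical source point. An encoder concerned with perception moves $X$ to a random nearby point of another cluster, or leaves it where it is. We tune the size and density of the clusters so that the two strategies have the same rate up to $O(\log m)$. The main step is a partition function estimate, which bounds the rate of every representation that achieves both goals.

\subsection{Gaussian Case}

At the other extreme, one may ask which sources have no penalty at all.

\begin{theorem}[Exact universality]\label{thm:rigid}
Suppose that $p_X$ is not singular with respect to Lebesgue measure on $\Rm$. The following are equivalent:
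\begin{enumerate}
\item[(i)] $A(\Theta)=0$ for every $\Theta$;
\item[(ii)] $A(\Omega(R))=0$ for some $R\in(0,\infty)$;
\item[(iii)] $X$ is Gaussian with covariance a multiple of the identity.
\end{enumerate}
\end{theorem}

For $m=1$, the implication (iii)$\Rightarrow$(i) is \cite[Theorem 3]{zhang}. The new part is (ii)$\Rightarrow$(iii). It shows, for instance, that every non-Gaussian density on the line with finite variance has a strictly positive penalty at every positive rate. By Theorem~\ref{thm:upper}, that penalty is below $0.0704$ bit. The hypothesis on $p_X$ cannot be dropped (Remark~\ref{rem:binary}).

\section{Discussion}\label{sec:discussion}

\textbf{Other perception measures.} Theorem~\ref{thm:lower} involves only $P=0$ and $P=\infty$, so it holds for every divergence that vanishes exactly on equal laws. No such divergence has a smaller worst-case penalty per dimension than $W_2^2$. In the other direction, Lemma~\ref{lem:refine} with $\rho=1/2$ attains distortion $D_\infty(R)$ with perfect perception at rate $R+\frac m2\log\frac43$. Hence $A(\Theta)\le\frac m2\log\frac43$ for every such divergence. We do not know the optimal constant for the KL-divergence or for total variation.

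\textbf{Limitations.} The constant $c_\star$ is valid in every dimension, but we prove it optimal only as $m\to\infty$. The exact value of $A_m$ for fixed $m$, including $m=1$, remains open. Our worst-case source is highly structured, and natural data may have a much smaller penalty. As in \cite{zhang}, the operational interpretation assumes unlimited common randomness.

\section{Conclusion}

One encoder can serve the entire distortion-perception tradeoff of any finite-variance source, with no constraint relaxed, for about $0.0704$ extra bit per dimension. No smaller constant works for all sources. Among sources with a density, the penalty disappears only for isotropic Gaussians. Natural next steps are the scalar worst case, other divergences, and limited common randomness.

\appendix
\section{Theoretical Results}

\subsection{Reduction to Two Endpoints}

Let $\cS$ be the set of real triples $(r,u,v)$ for which some representation $Z$ has $I(X;Z)\le r$, $u(Z)\le u$ and $v(Z)\le v$.

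\begin{lemma}\label{lem:S}
We have $(r,u,v)\in\cS$ if and only if there are random vectors $Y,X'$ with
\begin{equation}\label{eq:triple}
X'\sim p_X,\qquad I(X;Y,X')\le r,\qquad\E\norm{X-Y}^2\le u,\qquad\E\norm{X-X'}^2\le v .
\end{equation}
The set $\cS$ is convex and closed.
\end{lemma}

\begin{proof}
Given $Z$, take $Y=\E[X|Z]$ and let $X'$ be the output of an optimal decoder for $P=0$. Conversely, given $(Y,X')$, take $Z=(Y,X')$.

Convexity follows by mixing the conditional laws $p_{Y,X'|X}$. Mixing preserves $X'\sim p_X$, the two distortions are linear in the conditional law, and the mutual information is convex in it.

For closedness, let $(r_k,u_k,v_k)\in\cS$ converge, with corresponding $(Y_k,X'_k)$. The second moments are bounded, so the laws of $(X,Y_k,X'_k)$ have a weakly convergent subsequence. The first and third marginals of the limit are $p_X$. Mutual information and expectations of nonnegative continuous functions are weakly lower semicontinuous, so the limit satisfies \eqref{eq:triple}.
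\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ends}]
The pairs $(u(Z),v(Z))$ form a bounded set and $\cS$ is closed, so both infima are attained. Hence $(D_\infty(R),\infty)$ and $(D_0(R),0)$ lie in $\Omega(R)$, which proves necessity.

For sufficiency, note that for $u\le v$ and finite $P$,
\[
\Phi_P(u,v)=\sup_{0\le s<1}\Bigl\{(1-s)u+sv-\frac{sP}{1-s}\Bigr\},
\]
while $\Phi_\infty(u,v)=u$. Thus $\Phi_P$ is nondecreasing in $(u,v)$. Let $(D,P)\in\Omega(R)$, and choose $Z_k$ serving $(D,P)$ with $I(X;Z_k)\le R+1/k$. Along a subsequence, $(u(Z_k),v(Z_k))\to(u,v)$. Then $(R,u,v)\in\cS$, so $u\ge D_\infty(R)$ and $v\ge D_0(R)$. If $Z$ satisfies the two stated inequalities, the continuity and monotonicity of $\Phi_P$ give
\[
D\ge\Phi_P(u,v)\ge\Phi_P(u(Z),v(Z)).
\]
By \eqref{eq:curve}, $Z$ serves $(D,P)$.
\end{proof}

Since $\Theta\subseteq\Omega(\bar R(\Theta))$, the proposition gives
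\begin{equation}\label{eq:reduce}
R(\Omega(R))=\min\{r:(r,D_\infty(R),D_0(R))\in\cS\},\qquad A(\Theta)\le R(\Omega(\bar R(\Theta)))-\bar R(\Theta).
\end{equation}

\subsection{General Sources}

A \emph{self-coupling} of a law $\mu$ is a pair $(X,X')$ with both marginals equal to $\mu$. We use the following standard fact about entropic optimal transport \cite[Theorem 4.2]{nutz}. If $\mu$ has a finite second moment and $b>0$, then
\[
I(X;X')+\tfrac b2\E\norm{X-X'}^2
\]
has a unique minimizer among self-couplings of $\mu$. Its density with respect to $\mu\otimes\mu$ has the form
\begin{equation}\label{eq:sinkhorn}
\exp\bigl(b\ip x{x'}-f(x)-f(x')\bigr)
\end{equation}
for a real-valued measurable $f$. (The general statement has two potentials. By uniqueness the minimizer is symmetric, so they can be taken equal.)

The next lemma is due to Zou et al. It follows from \cite[Theorem 1]{zou} on taking the cross-covariance target to be $\rho$ times the covariance. We include a short proof of this case for completeness. Like theirs, it makes $X$ and $X'$ conditionally independent given a Gaussian midpoint.

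\begin{lemma}[Self-coupling inequality \cite{zou}]\label{lem:self}
Let $\mu$ be a law on $\Rm$ with mean zero and $\sigma^2=\int\norm x^2d\mu<\infty$. For each $\rho\in[0,1)$, there is a self-coupling with $\E\ip X{X'}\ge\rho\sigma^2$ and $I(X;X')\le\frac m2\ell(\rho)$.
\end{lemma}

\begin{proof}
We may assume $\sigma^2>0$. Suppose first that $\mu$ has finite support. For $t\in[0,1]$, let $J(t)$ be the least mutual information of a self-coupling with $\E\ip X{X'}\ge t\sigma^2$. Then $J$ is convex, $J(0)=0$, and $0<J(t)\le tH(X)$ for $t>0$. In particular, $J$ is strictly increasing.

Fix $t\in(0,1)$ at which $J$ is differentiable, and put $b=J'(t)/\sigma^2>0$. A coupling attaining $J(t)$ has $\E\ip X{X'}=t\sigma^2$ and minimizes $I(X;X')-b\,\E\ip X{X'}$. It therefore has the form \eqref{eq:sinkhorn}.

Let $W=\sqrt b\,(X+X')+V$, where $V$ is an independent standard Gaussian vector. In the joint density of $(X,X',W)$ the terms in $\ip x{x'}$ cancel. So $X$ and $X'$ are conditionally i.i.d.\ given $W$, and
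\[
\E\norm{\E[X|W]}^2=t\sigma^2,\qquad\E\ip{\E[X|W]}W=\sqrt b\,\sigma^2(1+t),\qquad\E\norm W^2=2b\sigma^2(1+t)+m .
\]
The Cauchy--Schwarz inequality gives $b\sigma^2(1+t)^2\le t\,(2b\sigma^2(1+t)+m)$, that is,
\[
J'(t)=b\sigma^2\le\frac{mt}{1-t^2}.
\]
Integrating over $[0,\rho]$ yields $J(\rho)\le\frac m2\ell(\rho)$.

For general $\mu$, choose a finite-valued function $Q$ of $X$ such that $\bar X=\E[X|Q]$ has $\E\norm{\bar X}^2\ge\sigma^2-\epsilon$. Take a self-coupling $(\bar X,\bar X')$ as above, and pass its two components independently through $p_{X|\bar X}$. The result is a self-coupling of $\mu$ with $I(X;X')\le\frac m2\ell(\rho)$ and $\E\ip X{X'}\ge\rho(\sigma^2-\epsilon)$. Let $\epsilon\to0$ and take a weak limit as in Lemma~\ref{lem:S}.
\end{proof}

\begin{lemma}[Refinement]\label{lem:refine}
If $(r,u,v)\in\cS$ and $\rho\in[0,1)$, then
\[
\bigl(r+\tfrac m2\ell(\rho),\ (1-\rho^2)u,\ 2(1-\rho)u\bigr)\in\cS .
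\]
\end{lemma}

\begin{proof}
Take $Y$ from \eqref{eq:triple}. Choose a finite-valued function $Q$ of $Y$ such that $\bar X=\E[X|Q]$ has $u':=\E\norm{X-\bar X}^2\le u+\epsilon$. For each value of $Q$, apply Lemma~\ref{lem:self} to the conditional law of $X-\bar X$. This produces $X'$ such that $(Q,X')$ has the same law as $(Q,X)$, and
\[
I(X;X'|Q)\le\tfrac m2\ell(\rho),\qquad\E\ip{X-\bar X}{X'-\bar X}\ge\rho u' .
\]
The representation $(Q,X')$ has rate at most $r+\frac m2\ell(\rho)$ by the chain rule. Also $X'\sim p_X$, and expanding the squares gives
\[
\E\norm{X-X'}^2\le2(1-\rho)u',\qquad\E\norm{X-\bar X-\rho(X'-\bar X)}^2\le(1-\rho^2)u' .
\]
Let $\epsilon\to0$ and use that $\cS$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $R=\bar R(\Theta)$, and write $D_\infty=D_\infty(R)$ and $D_0=D_0(R)$. The representations attaining these two values show that
\[
(R,D_\infty,2D_\infty)\in\cS,\qquad(R,D_0,D_0)\in\cS .
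\]
If $D_\infty=0$, then $D_0=0$ and \eqref{eq:reduce} gives $A(\Theta)=0$. Otherwise $\rho=1-D_0/(2D_\infty)$ lies in $[0,1/2]$. Applying Lemma~\ref{lem:refine} to the first triple gives
\[
\bigl(R+\tfrac m2\ell(\rho),\ (1-\rho^2)D_\infty,\ D_0\bigr)\in\cS .
\]
Average this triple with $(R,D_0,D_0)$, using the weights $\frac{1-2\rho}{(1-\rho)^2}$ and $\frac{\rho^2}{(1-\rho)^2}$ respectively. The weights are nonnegative and sum to one. Since $D_0=2(1-\rho)D_\infty$, the second coordinate of the average is
\[
\frac{(1-2\rho)(1+\rho)+2\rho^2}{1-\rho}\,D_\infty=D_\infty .
\]
Hence $(R+m\,g(\rho),D_\infty,D_0)\in\cS$, and \eqref{eq:reduce} gives $A(\Theta)\le m\,g(\rho)\le c_\star m$.

Finally, let $Z_1$ attain $D_\infty$ and $Z_2$ attain $D_0$, and make them conditionally independent given $X$. The pair $(Z_1,Z_2)$ serves $\Omega(R)$ by Proposition~\ref{prop:ends}. Its rate is at most $I(X;Z_1)+I(X;Z_2)\le2R$, so $A(\Theta)\le R$.
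\end{proof}

\subsection{Worst-Case Sources}

\textbf{Constants.} On $(0,1/2)$,
\[
\frac{g'(\rho)}{g(\rho)}=\frac{2\rho}{1-\rho}\left(\frac1{(1+\rho)\ell(\rho)}-\frac1{1-2\rho}\right).
\]
So $\rho_\star$ is the unique root in $(0,1/2)$ of
\begin{equation}\label{eq:root}
(1+\rho)\ell(\rho)=1-2\rho .
\end{equation}
At $\rho=1/3$ the left side is $\frac43\log\frac98\le\frac16$ and the right side is $\frac13$. Thus $1/3<\rho_\star<1/2$. In this subsection we write $\rho=\rho_\star$ and set
\begin{gather*}
a=2(1-\rho),\qquad\alpha=\frac{1-2\rho}{(1+\rho)(1-\rho)^2},\qquad\beta=\frac{\rho^2}{(1+\rho)(1-\rho)^2},\\
\tau=\alpha+\beta=\frac1{1+\rho},\qquad\kappa=a\tau,\qquad\gamma=\frac{\beta\tau}\alpha .
\end{gather*}
All of these are positive, with $a>1$, $\tau<1$, $\kappa<1$ and $1/\tau+1/\gamma=1/\beta$. By \eqref{eq:root},
\begin{equation}\label{eq:gap}
\tfrac12(\kappa-\alpha-\beta a)=\tfrac12\alpha(a-1)=g(\rho)=c_\star .
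\end{equation}

\begin{lemma}\label{lem:F}
For all $t\in(-1,1)$, we have $F(t):=\ell(t)+\tau(1-t^2)+\beta(1-t)^2\ge\kappa$.
\end{lemma}

\begin{proof}
The function $F$ is convex, since $F''\ge2-2\tau+2\beta>0$. Moreover,
\[
F'(\rho)=\frac{2\rho-2\rho(1-\rho)-2\rho^2}{1-\rho^2}=0,\qquad
F(\rho)=\frac{1-2\rho}{1+\rho}+(1-\rho)+\frac{\rho^2}{1+\rho}=\kappa ,
\]
where the second computation uses \eqref{eq:root}.
\end{proof}

\textbf{The source.} From now on $m$ is sufficiently large. Let
\[
L=m^3,\qquad\nu=\Bigl(\frac\tau{2\pi}\Bigr)^{m/2},\qquad N=\lceil e^{\kappa m/2}\rceil,\qquad M=\lfloor\nu L^m/N\rfloor,\qquad n=MN .
\]
Then $(1-1/m)\nu L^m\le(M-1)N\le n\le\nu L^m\le m^{3m}$.

Draw centres $\xi_1,\dots,\xi_M$ uniformly from $[0,L]^m$. Draw offsets $U_{ij}$, for $i\le M$ and $j\le N$, uniformly from the sphere of radius $\sqrt m$ about the origin. All draws are independent. Cluster $i$ consists of the points $x_{ij}=\xi_i+U_{ij}$. These $n$ points are almost surely distinct, and they form a subset $\cX$ of the cube $T=[-\sqrt m,L+\sqrt m]^m$.

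Two points of $\cX$ are \emph{neighbours} if they belong to different clusters and are within distance $\sqrt{m/\tau}$. Let $K$ be $\nu$ times the volume of a ball of this radius. By Stirling's formula,
\begin{equation}\label{eq:K}
K=\frac{(m/2)^{m/2}}{\Gamma(m/2+1)},\qquad\frac m2-O(\log m)\le\log K\le\frac m2 .
\end{equation}
Since $\kappa<1$, the ratio $K/N$ grows exponentially in $m$. A point of $\cX$ is \emph{good} if its distance to every centre is at least $\sqrt m$. Finally, with $U$ uniform on the sphere of radius $\sqrt m$, define
\[
\theta(w)=\sum_{x\in\cX}e^{-\tau\norm{x-w}^2/2},\qquad\psi(z)=N\,\E\,e^{-\tau\norm{z-U}^2/2},\qquad\Psi(w)=\max\Bigl\{1,\ \max_i\psi(w-\xi_i)\Bigr\}.
\]

\begin{lemma}\label{lem:random}
With probability tending to one as $m\to\infty$, all of the following hold.
\begin{enumerate}
\item[(a)] Every point of $\cX$ has at most $(1+1/m)K$ neighbours, and the average number of neighbours is at least $(1-3/m)K$.
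\item[(b)] The fraction of points of $\cX$ that are not good is at most $1/m$.
\item[(c)] $\theta(w)\le30m^2\,\Psi(w)$ for all $w\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be a sum of independent $[0,1]$-valued variables, and let $0<\delta<1$. We use the Chernoff bounds
\begin{align}
\Pr(S\ge(1+\delta)\mu)&\le e^{-\delta^2\mu/3}\quad\text{if }\E S\le\mu,\label{eq:ch1}\\
\Pr(S\le(1-\delta)\mu)&\le e^{-\delta^2\mu/2}\quad\text{if }\E S\ge\mu,\label{eq:ch2}\\
\Pr(S\ge2\,\E S+t)&\le e^{-t}.\label{eq:ch3}
\end{align}
The last one follows from $\E e^S\le e^{(e-1)\E S}$.

(a) Each $x_{ij}$ has a density bounded by $L^{-m}$. The density equals $L^{-m}$ at points of $[0,L]^m$ whose distance from the boundary is at least $\sqrt m$. Condition on cluster $i$. The number of neighbours of $x_{ij}$, divided by $N$, is a sum of $M-1$ independent $[0,1]$-valued variables, one for each other cluster. Its mean is at most $K/N$.

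Call cluster $i$ interior if $\xi_i$ is at distance at least $4\sqrt m$ from the boundary of $[0,L]^m$. Since $\sqrt{m/\tau}\le2\sqrt m$, for an interior cluster the mean equals $(M-1)K/(\nu L^m)$, which is at least $(1-1/m)K/N$.

Apply \eqref{eq:ch1} and \eqref{eq:ch2} with $\delta=1/m$. The failure probabilities are doubly exponentially small in $m$, so we may take a union bound over the $n\le m^{3m}$ points. With probability tending to one, all points then have at most $(1+1/m)K$ neighbours, and all points of interior clusters have at least $(1-2/m)K$.

A given cluster fails to be interior with probability at most $8m^{3/2}/L=8m^{-3/2}$. By Markov's inequality, the fraction of such clusters exceeds $1/m$ with probability at most $8m^{-1/2}$. This proves (a).

(b) Each point is at distance exactly $\sqrt m$ from its own centre. A ball of radius $\sqrt m$ has volume $K\tau^{m/2}/\nu$. So the probability that some other centre is closer is at most
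\[
\frac M{L^m}\cdot\frac{K\tau^{m/2}}\nu\le\frac{K\tau^{m/2}}N\le\bigl(\tau e^{1-\kappa}\bigr)^{m/2}\le a^{-m/2}.
\]
The last step uses $\tau=\kappa/a$ and $\kappa e^{1-\kappa}\le1$. Since $a>1$, Markov's inequality proves (b).

(c) Fix $w\in T$. Given the centres, $\theta(w)$ is a sum of independent $[0,1]$-valued variables with mean $\sum_i\psi(w-\xi_i)$. The sum $\sum_i\min\{1,\psi(w-\xi_i)\}$ also has independent $[0,1]$-valued terms, and its mean is at most
\[
ML^{-m}\int_{\Rm}\psi(z)\,dz=nL^{-m}(2\pi/\tau)^{m/2}\le1 .
\]
By two applications of \eqref{eq:ch3}, with probability at least $1-2e^{-m^2}$,
\[
\theta(w)\le2\sum_i\psi(w-\xi_i)+m^2\qquad\text{and}\qquad\sum_i\min\{1,\psi(w-\xi_i)\}\le2+m^2 .
\]
Since $\psi(w-\xi_i)\le\Psi(w)\min\{1,\psi(w-\xi_i)\}$, these imply $\theta(w)\le4m^2\Psi(w)$.

Take a grid in $T$ with at most $m^{9m}$ points, such that every point of $T$ is within $m^{-4}$ of the grid. By a union bound, the last inequality holds on the whole grid with probability tending to one. The diameter of $T$ is at most $m^4$. So moving $w\in T$ to its nearest grid point changes $\norm{x-w}^2$ by at most $2$ for every $x\in T$. It therefore changes each of $\theta(w)$ and $\Psi(w)$ by a factor of at most $e$. As $4e^2<30$, (c) follows.
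\end{proof}

Fix a realization with distinct points for which (a)--(c) hold, and let $X$ be uniform on $\cX$. The following estimate controls all representations of $X$ at once.

\begin{lemma}[Partition function]\label{lem:partition}
For $y\in T$ and $x'\in\cX$, let
\[
G(y,x')=\sum_{x\in\cX}\exp\Bigl(-\frac\alpha2\norm{x-y}^2-\frac\beta2\norm{x-x'}^2\Bigr).
\]
Then $G(y,x')\le30m^2N$. If $x'$ is good, then $G(y,x')\le540\,m^{5/2}$.
\end{lemma}

\begin{proof}
Put $w=(\alpha y+\beta x')/\tau\in T$. Completing the square gives
\[
\alpha\norm{x-y}^2+\beta\norm{x-x'}^2=\tau\norm{x-w}^2+\gamma\norm{w-x'}^2 .
\]
By Lemma~\ref{lem:random}(c),
\[
G(y,x')=\theta(w)\,e^{-\gamma\norm{w-x'}^2/2}\le30m^2\,\Psi(w)\,e^{-\gamma\norm{w-x'}^2/2}.
\]
The first claim follows from $\Psi\le N$. For the second, it suffices to show that for good $x'$ and every centre $\xi$,
\begin{equation}\label{eq:onecluster}
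\psi(w-\xi)\,e^{-\gamma\norm{w-x'}^2/2}\le18\sqrt m .
\end{equation}

Write $w-\xi=s\sqrt m\,\omega$ with $s\ge0$ and $\norm\omega=1$. The variable $t=\ip U\omega/\sqrt m$ has density
\[
\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m-1)/2)}(1-t^2)^{(m-3)/2}\le\sqrt m\,e^{-(m-3)\ell(t)/2}
\]
on $(-1,1)$, and $\norm{w-\xi-U}^2=m\,[(s-t)^2+1-t^2]$. Because $x'$ is good, $\norm{w-x'}\ge\sqrt m\,(1-s)_+$. We also have $|s-t|+(1-s)_+\ge1-t\ge0$. Since $1/\tau+1/\gamma=1/\beta$, the Cauchy--Schwarz inequality gives
\[
\tau(s-t)^2+\gamma(1-s)_+^2\ge\beta(1-t)^2 .
\]
The left side of \eqref{eq:onecluster} is therefore at most
\begin{align*}
&N\sqrt m\int_{-1}^1\exp\Bigl(-\frac{m-3}2\ell(t)-\frac m2\bigl[\tau(1-t^2)+\beta(1-t)^2\bigr]\Bigr)dt\\
&\qquad\le N\sqrt m\int_{-1}^1e^{-(m-3)F(t)/2}\,dt\ \le\ 2N\sqrt m\,e^{-(m-3)\kappa/2}\ \le\ 4e^{3/2}\sqrt m .
\end{align*}
Here we used, in turn, that the bracket is nonnegative, Lemma~\ref{lem:F}, and $N\le2e^{\kappa m/2}$ with $\kappa<1$. As $4e^{3/2}<18$, this proves \eqref{eq:onecluster}.
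\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We have $\Theta=\{(m,\infty),(am,0)\}$. We first bound the rate of each constraint separately.

Reconstructing $X$ by the centre of its cluster gives distortion exactly $m$. Hence
\[
R(m,\infty)\le\log M\le\log n-\frac{\kappa m}2 .
\]

For the second constraint, let $X'$ equal each neighbour of $X$ with probability $q=\kappa/((1+1/m)K)$, and let $X'=X$ otherwise. By Lemma~\ref{lem:random}(a) this is well defined, and
\[
\kappa(1-4/m)\le\Pr(X'\ne X)\le\kappa .
\]
The transition matrix is symmetric, so $X'$ is uniform on $\cX$. The distortion is at most $\kappa m/\tau=am$. Also $H(X'|X)\ge\Pr(X'\ne X)\log(1/q)\ge\kappa(1-4/m)\log K$. By \eqref{eq:K}, $R(am,0)\le\log n-\kappa m/2+O(\log m)$. Thus
\begin{equation}\label{eq:separate}
\bar R(\Theta)\le\log n-\frac{\kappa m}2+O(\log m).
\end{equation}

Now let $Z$ be any representation that serves both constraints. Put $Y=\E[X|Z]\in T$, and let $X'$ now denote the reconstruction from $Z$ for $(am,0)$. Then $\E\norm{X-Y}^2\le m$, $\E\norm{X-X'}^2\le am$, and $X'$ is uniform on $\cX$.

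Every distribution $\pi$ on $\cX$ and every function $h$ satisfy $H(\pi)\le\sum_x\pi(x)h(x)+\log\sum_xe^{-h(x)}$. Applying this to the conditional law of $X$ given $(Y,X')$ yields
\[
H(X|Y,X')\le\frac\alpha2\E\norm{X-Y}^2+\frac\beta2\E\norm{X-X'}^2+\E\log G(Y,X').
\]
Since $X'$ is uniform, it is good with probability at least $1-1/m$. Lemma~\ref{lem:partition} gives
\[
\E\log G(Y,X')\le\log(540\,m^{5/2})+\frac{\log N}m=O(\log m).
\]
By data processing, $I(X;Z)\ge\log n-H(X|Y,X')$. Therefore
\begin{equation}\label{eq:joint}
R(\Theta)\ge\log n-\frac m2(\alpha+\beta a)-O(\log m).
\end{equation}
Subtracting \eqref{eq:separate} from \eqref{eq:joint} and using \eqref{eq:gap} gives $A(\Theta)\ge c_\star m-O(\log m)$.

(b) Let $X$ have independent centred Gaussian coordinates, of which $k$ have variance $1$ and $k^4$ have variance $1/k$. Write $\sigma_i^2$ for the variances and $\sigma^2=k+k^3$ for their sum. Let $\Theta=\{(D_1,\infty),(D_2,0)\}$ with
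\[
D_1=\sigma^2-k\bigl(1-e^{-2R/k}\bigr),\qquad D_2=2\sigma^2-2k^3\sqrt{1-e^{-2R/k^4}} .
\]
The first pair is achieved by spreading rate $R$ evenly over the first group of coordinates. The second is achieved by a Gaussian self-coupling that spreads rate $R$ evenly over the second group and resamples the first group independently. So $\bar R(\Theta)\le R$.

Let $Z$ serve both pairs, with $I(X;Z)\le2R$. Put $\tilde X=\E[X|Z]$ and $t_i=\E\tilde X_i^2/\sigma_i^2$, and let $S_1,S_2$ be the sums of the $t_i$ over the two groups. Independence and the Gaussian rate-distortion bound give
\[
I(X;Z)\ge\sum_iI(X_i;Z)\ge\sum_i\frac12\log\frac1{1-t_i}\ge\frac{S_1+S_2}2 .
\]
In particular, $S_1,S_2\le4R$. The first constraint says that
\[
S_1+S_2/k\ge k\bigl(1-e^{-2R/k}\bigr).
\]
Any reconstruction $X'\sim p_X$ from $Z$ has $\E\ip X{X'}=\E\ip{\tilde X}{X'}\le\sum_i\sigma_i^2\sqrt{t_i}\le\sqrt{kS_1}+k\sqrt{S_2}$. So the second constraint implies
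\[
\sqrt{S_1/k}+\sqrt{S_2}\ge\sqrt{k^4\bigl(1-e^{-2R/k^4}\bigr)} .
\]
As $k\to\infty$, these two inequalities force $S_1,S_2\ge2R-o(1)$, uniformly in $Z$. Hence $R(\Theta)\ge2R-o(1)$, and $A(\Theta)\ge R-\epsilon$ for large $k$.
\end{proof}

\subsection{Gaussian Case}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The implication (i)$\Rightarrow$(ii) is immediate.

(iii)$\Rightarrow$(i). Let $\sigma^2=\E\norm{X-\E X}^2$, $R=\bar R(\Theta)$ and $\rho=\sqrt{1-e^{-2R/m}}$. The Gaussian distortion-rate function is $D_\infty(R)=(1-\rho^2)\sigma^2$. For any source and any $Z$, the Cauchy--Schwarz inequality, applied to the centred versions of $\tilde X$ and of a reconstruction with law $p_X$, gives
\begin{equation}\label{eq:cs}
v(Z)\ge2\sigma^2-2\sigma\sqrt{\sigma^2-u(Z)} .
\end{equation}
So $D_0(R)\ge2(1-\rho)\sigma^2$. Lemma~\ref{lem:refine}, applied to $(0,\sigma^2,2\sigma^2)\in\cS$, now shows that $(R,D_\infty(R),D_0(R))\in\cS$. By \eqref{eq:reduce}, $A(\Theta)=0$.

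(ii)$\Rightarrow$(iii). By hypothesis, every set of full $p_X$-measure has positive Lebesgue measure. From (ii) we have $R(\Omega(R))\le R$. So by \eqref{eq:reduce} there is a pair $(Y,X')$ satisfying \eqref{eq:triple} for the triple $(R,D_\infty(R),D_0(R))$.

The functions $D_\infty$ and $D_0$ are convex by Lemma~\ref{lem:S}, and they tend to zero as the rate grows. They are positive, because the infima are attained and $I(X;X)=\infty$. They are thus strictly decreasing, with finite negative subgradients at $R>0$. This has two consequences. First, $I(X;Y)=I(X;X')=I(X;Y,X')=R$. So $I(X;X'|Y)=I(X;Y|X')=0$, and
\begin{equation}\label{eq:posteriors}
p_{X|Y}(\cdot\,|Y)=p_{X|X'}(\cdot\,|X')\quad\text{almost surely.}
\end{equation}
Second, there are $\lambda,b>0$ such that $(X,Y)$ minimizes $I(X;Y)+\lambda\E\norm{X-Y}^2$ over all channels, and $(X,X')$ minimizes $I(X;X')+\frac b2\E\norm{X-X'}^2$ over all self-couplings.

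The posterior given $X'=x'$ therefore has density \eqref{eq:sinkhorn} with respect to $p_X$. The posterior given $Y=y$ has the classical rate-distortion form \cite{csiszar}, with density
\begin{equation}\label{eq:gibbs}
e^{-\lambda\norm{x-y}^2}/\zeta(x),\qquad\zeta(x)=\int e^{-\lambda\norm{x-y}^2}p_Y(dy).
\end{equation}
To check this, let $\pi^*$ be the joint law with density \eqref{eq:gibbs} with respect to $p_X\otimes p_Y$. The objective at $p_{X,Y}$ equals $\KL(p_{X,Y}\Vert\pi^*)-\E\log\zeta(X)$. The objective at $\pi^*$ is at most $-\E\log\zeta(X)$, which is finite by Jensen's inequality. So optimality forces $p_{X,Y}=\pi^*$.

Equate the two densities using \eqref{eq:posteriors}. For almost every value $(y,x')$ of $(Y,X')$,
\[
f(x)-\lambda\norm x^2-\log\zeta(x)=\ip x{bx'-2\lambda y}+\lambda\norm y^2-f(x')\qquad\text{for $p_X$-a.e. }x .
\]
The left side does not depend on $(y,x')$, and two affine functions that agree $p_X$-a.e.\ are identical. Hence $bX'-2\lambda Y$ and $\lambda\norm Y^2-f(X')$ are almost surely constant. Eliminating $Y$ shows that $f$ agrees $p_X$-a.e.\ with a polynomial
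\[
Q(x)=\frac{b^2}{4\lambda}\norm x^2+\text{an affine function of }x .
\]
Since the posterior density \eqref{eq:sinkhorn} integrates to one,
\[
\int e^{b\ip x{x'}-Q(x)}\,p_X(dx)=e^{Q(x')}\qquad\text{for $p_X$-a.e. }x' .
\]
Both sides are real-analytic on $\Rm$, the left one because $Q$ grows quadratically. They agree on a set of positive Lebesgue measure, and hence everywhere.

By uniqueness of Laplace transforms, the finite measure $e^{-Q}p_X$ is a multiple of a Gaussian law with covariance $I_m/(2\lambda)$. So $p_X$ has a density proportional to $\exp(Q(x)-\lambda\norm{x-x_0}^2)$ for some $x_0$. The quadratic part of the exponent is a multiple of $\norm x^2$, and the multiple is negative because the density is integrable. Thus $X$ is an isotropic Gaussian.
\end{proof}

\begin{remark}\label{rem:binary}
Let $X$ be uniform on $\{-1,1\}$. Then $I(X;Z)=\E\,\varphi(\tilde X^2)$, where $\varphi(t)=\sum_{j\ge1}\frac{t^j}{2j(2j-1)}$ is increasing and convex. By Jensen's inequality, the binary symmetric channel with correlation $\rho$ minimizes $u(Z)$ at its rate $\varphi(\rho^2)$. It has $u=1-\rho^2$ and $v=2(1-\rho)$, so by \eqref{eq:cs} it also minimizes $v(Z)$. This singular source therefore has $A(\Theta)=0$ for every $\Theta$.
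\end{remark}

\end{document}
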